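\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tG}{\widetilde{G}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Topology Discovery of Sparse Random Graphs\\ With Two Participants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many nodes of a sparse random graph must take part in end-to-end measurements for its topology to be recoverable, when all other nodes are hidden. Anandkumar, Hassidim and Kelner used about $n^{5/6}$ participants, and showed that about $\sqrt n$ are needed when edges have unit length and each pair measures one or two routes. We show that for generic edge lengths, routes can replace participants, and we find the rate of exchange. If $k$ participants, $2\le k\le\sqrt n$, measure the lengths of their $K$ shortest routes, then the threshold for recovery with sub-linear edit distance is $k^2K=n^{1+o(1)}$. In particular, two participants suffice: the lengths of the $n^{1+\eps}$ shortest paths between two nodes reveal almost the whole network. The algorithm takes $O(n^{2.1})$ operations and uses $O(\log n)$ bits of each length. Below the threshold, recovery is impossible even if the routes themselves are disclosed. We also prove that two participants determine \emph{exactly} every $100$-connected graph, and every sufficiently strong expander, with generic edge lengths.
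\end{abstract}

\section{Introduction}

Network tomography seeks the structure of a network from measurements made by a few cooperating nodes, called participants. The remaining nodes forward messages and report nothing. Recruiting a participant means obtaining access to a new site, whereas an existing participant can send more probes at little cost. The number of participants is therefore a basic measure of the difficulty of topology discovery.

A tree can be discovered only if all its leaves participate. Anandkumar, Hassidim and Kelner~\cite{AHK} showed that sparse Erd\H{o}s--R\'enyi graphs are much easier. For homogeneous edge lengths and large average degree, they obtained sub-linear edit distance from the shortest-path distances among about $n^{5/6}$ participants. They obtained a stronger guarantee when second shortest paths are also measured. They identified two obstacles to further progress. One is a lower bound of about $\sqrt n$ participants, which persists when second shortest paths are added. The other is a pair of graphs that cannot be distinguished even from the lengths of all paths between participants.

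This leaves open how much alternative routes are really worth. Can they take the place of participants? Can a bounded number of participants map an arbitrarily large network? We answer both questions affirmatively. Both obstacles in~\cite{AHK} are established for unit edge lengths, and the picture changes when lengths are generic and accurately measured.

\subsection{Summary of Contributions}

Our main result (Theorems~\ref{thm:main} and~\ref{thm:lower}) determines the trade-off between the number $k\le \sqrt n$ of participants and the number $K$ of routes per pair. If $k^2K\ge n^{1+\eps}$, a polynomial-time algorithm recovers the minimal representation of the giant component up to edit distance $n^{1-\eta}$, for some $\eta>0$. If $k^2K\le n^{1-\eps}$, every algorithm makes $\Omega(n)$ errors, even one that sees the nodes on each route. Thus the exponent depends only on the total number of measured routes, and it is the same for end-to-end lengths as for traceroute. This holds for every average degree $c>1$, however large the ratio between the longest and shortest edge lengths.

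The case $k=2$ is included. The input is then a single list of numbers, with no indication of which routes overlap. The two participants need not even control the routing. If edges fail at random from time to time, it is enough to measure the current shortest path polynomially many times (Corollary~\ref{cor:fail}).

The price is accuracy. We need each length to inverse-polynomial precision (Theorem~\ref{thm:noise}), which takes polynomially many delay samples, against polylogarithmically many in~\cite{AHK}. Some such price is necessary: with $n^{1/2-\eps}$ participants, lengths rounded to precision $n^{-o(1)}$ do not suffice for any $K$.

Finally, we turn to deterministic topologies. Every $100$-connected graph with rationally independent edge lengths is determined exactly by the lengths of the simple paths between any two non-adjacent nodes. The same holds for strong expanders, where polynomially many paths suffice if the degree is bounded (Theorem~\ref{thm:general}).

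\subsection{Related Work}

The closest work is~\cite{AHK}, from which we take the model, the minimal representation, and the idea of measuring alternative routes. Its quartet tests come from tree reconstruction~\cite{ESSW,BRR}. Other results on graphs with cycles use richer data, such as the lengths of path intersections~\cite{BDEM}, or distance queries at arbitrary nodes~\cite{MZ,KZ,Bas}.

Ma, He, Leung, Swami and Towsley~\cite{Ma} showed that, under connectivity conditions, two monitors can identify all interior edge lengths from simple paths. There the topology and the edges of each measured path are known. Identity~\eqref{eq:bridge} below belongs to that line of work, and it is also the middle-edge formula for a quartet. Our task is to find out which measurements it applies to.

Recovery from unlabeled generic lengths has been studied in other settings. Gutkin and Smilansky~\cite{GS} recover a metric graph with rationally independent lengths from its spectrum. That data encodes closed walks everywhere in the graph, including walks back and forth along single edges. Gkioulekas, Gortler, Theran and Zickler~\cite{GGTZ} recover generic Euclidean configurations from unlabeled path lengths, provided the data contain enough single edges or short loops. They use genericity to reduce uniqueness to a question about linear maps, as we do in Theorem~\ref{thm:general}. Rubei~\cite{Rub} studies the multisets of path weights of complete graphs. We know of no earlier guarantee for recovering a sparse random graph from the simple-path lengths between a bounded number of nodes.

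Our algorithm also borrows the use of popular differences from additive combinatorics (see, e.g.,~\cite{Gow}), and the recovery of a graph from its line graph from Whitney~\cite{Whi}.

\section{System Model}

\subsubsection*{Notation}
An event holds a.a.s.\ if its probability tends to one as $n\to\infty$. Logarithms are natural. We identify a path, or any set of edges, with its indicator vector. The cyclomatic number of a connected graph with $v$ vertices and $e$ edges is $e-v+1$.

\subsection{Random Graph and Participants}

The network is $G\sim\mathcal G(n,c/n)$ with $c>1$ fixed. A uniformly random set of $k$ vertices participates, where $2\le k\le\sqrt n$. The other vertices are \emph{hidden}. Write
\[ k=n^{1-\beta},\qquad 1/2\le\beta<1 .\]
Independently of $G$, the participants are split as evenly as possible into \emph{sources} and \emph{sinks}. Our positive results are conditional on the giant component containing a source and a sink. This event has probability bounded away from zero, and it holds a.a.s.\ if $k\to\infty$.

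\subsection{Delay Model}

Each edge $e$ has an unknown length $\ell_e$, and lengths add along paths. As in~\cite{AHK}, $\ell_e$ may be the variance of the delay on $e$. It may equally be the mean delay. We assume that the lengths are i.i.d.\ with a bounded density on $[f,g]$, where $0<f\le1\le g$. It is convenient to assign a length to every pair of vertices, independently of $G$. Constants may depend on $c$ and on this density, which are known to the algorithm, as is $n$.

\subsection{Routing Model}

A \emph{route} is a simple path between two participants with at most $\log^2n$ hops. This generous time-to-live is needed only for the converse. Routes are ranked by an additive \emph{cost} $\|F\|=\sum_{e\in F}\omega_e$, with ties broken by any fixed rule. Each pair of participants measures the lengths of its $K$ cheapest routes, or of all its routes if there are fewer. We treat two scenarios together.

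\medskip
\noindent\textbf{Scenario 1 (Routing by Hops):} Here $\omega_e=1$, as in~\cite{AHK}. The hop count and the length of each measured route are observed.

\noindent\textbf{Scenario 2 (Routing by Length):} Here $\omega_e=\ell_e$. Only the lengths are observed.
\medskip

Define $\lambda>0$ and $L$ by
\[ c\,\Ebb[e^{-\lambda\omega_e}]=1,\qquad L=\lambda^{-1}\log n .\]
In Scenario 1 we have $L=\log_cn$.

\section{Reconstruction Guarantees}

\subsection{Minimal Representation}

Hidden vertices of degree one or two cannot be detected from route lengths. Let $G^\circ$ be obtained from the giant component by repeatedly deleting hidden leaves. The \emph{minimal representation} $\tG$ is obtained from $G^\circ$ by suppressing the hidden vertices of degree two, keeping any loops and parallel edges. We call the vertices and edges of $\tG$ \emph{nodes} and \emph{links}. A link is thus a path (or, for a loop, a cycle) of $G$, and every hidden node has degree at least three.

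\subsection{Performance Measure}

The edit distance $\Delta(\hG,\tG)$ is the least number of edge insertions and deletions that make $\hG$ isomorphic to $\tG$ by a map fixing the participants. Isolated vertices are ignored. Since $\tG$ a.a.s.\ has $\Theta(n)$ links, the goal is an edit distance of $o(n)$.

\section{Preliminaries}

\subsection{Identities Between Routes}

Almost surely the edge lengths are linearly independent over $\mathbb Q$. An integer combination of routes is then the zero vector if and only if the same combination of their lengths vanishes. So we can test identities between routes without knowing any of their edges. We describe the algorithm in terms of vectors, with the understanding that it stores only their lengths.

\subsection{Quartet Tests}

Let $Q$ be a path with ends $u_1,u_2$. For $p,q\in\{1,2\}$, let $P_p$ lead from a source to $u_p$, and let $P'_q$ lead from $u_q$ to a sink. Let $R_{pq}$ follow $P_p$, cross $Q$ if $p\ne q$, and then follow $P'_q$. If these four walks are routes, then
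\begin{equation}\label{eq:bridge}
R_{12}+R_{21}-R_{11}-R_{22}=2Q .
\end{equation}
Nothing in the data marks four such routes, and for most quadruples the left side is meaningless. We recognize the meaningful ones by the fact that each of $P_1,P_2,P_1',P_2'$ can be replaced in many ways, independently of the others.

Fix $r=130$ and $m=2^r$. (We have not optimized constants.) Within a given set of source--sink routes, call two distinct routes \emph{close} if they share a source or a sink, and at least $m$ ordered pairs of routes have the same difference as they do.

\begin{definition}[Witnessed Quartet]\label{def:quartet}
A witnessed quartet is a $4\times4$ array $(R_{ij})$ of routes such that:
\begin{enumerate}
\item[(i)] the entries of each row share a source, and the entries of each column share a sink;
\item[(ii)] any two entries in the same row or column are close;
\item[(iii)] for $p,q\in\{1,2\}$, the vector $R_{pj}-R_{p+2,j}$ does not depend on $j$, and the vector $R_{iq}-R_{i,q+2}$ does not depend on $i$.
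\end{enumerate}
If $w=R_{12}+R_{21}-R_{11}-R_{22}$ is nonzero, the \emph{value} of the quartet is the one of $\pm w/2$ that has positive length.
\end{definition}

\section{Proposed Algorithm}

The algorithm has two small parameters, $0<\eps\le10^{-3}$ and $\theta>0$. Put
\[ h=2(\beta+\eps)L,\qquad \Lambda=f\theta L/2 .\]
It first finds the lengths of short paths of $\tG$. The links are the paths that do not split into two others, and two links meet when their sum is again a path.

\medskip
\noindent\textbf{Algorithm $\mathsf{RouteDiscovery}$.}
\begin{enumerate}
\item Retain the measured source--sink routes of cost at most $h-1$.
\item Let $\Bc$ be the set of values, of length at most $\Lambda$, of witnessed quartets of retained routes.
\item Let $\Ec$ be the set of members of $\Bc$ that are not a sum of two members of $\Bc$.
\item Call distinct $b,b'\in\Ec$ \emph{adjacent} if $b+b'\in\Bc$.
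\item For each $b\in\Ec$ with at most $2\log n$ neighbors, check whether these form two nonempty cliques $C_1,C_2$ with no adjacency between them. If so, output an edge with the length of $b$, joining hidden nodes named $C_1\cup\{b\}$ and $C_2\cup\{b\}$. Nodes with the same name are identified.
\end{enumerate}

\section{Analysis Under Exact Lengths}

\begin{theorem}[Routes Replace Participants]\label{thm:main}
For every $c>1$ and $\eps_0>0$ there are $\eps,\theta,\eta>0$ with the following property. In either scenario, if
\[ 2\le k\le\sqrt n\qquad\text{and}\qquad k^2K\ge n^{1+\eps_0},\]
then a.a.s.\ the output $\hG$ of $\mathsf{RouteDiscovery}$ satisfies
\[ \Delta(\hG,\tG)\le n^{1-\eta}.\]
All but $n^{1-\eta}$ links are recovered with their lengths, and Steps 2--5 take $O(n^{2.1})$ arithmetic operations.
\end{theorem}

\noindent\textbf{Remarks:}

\noindent\emph{(i)} The algorithm uses at most $n^{1+\eps_0}$ lengths. With $n^{5/6}$ participants, the input in~\cite{AHK} has about $n^{5/3}$.

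\noindent\emph{(ii)} For $k=2$ the retained routes cost about $2L$, which is twice the typical distance in $G$. Their union is far from a tree, so the locally tree-like analysis of~\cite{AHK} does not apply.

\medskip
\noindent\textbf{Proof Ideas:} A route can be varied in $m$ ways only if the part being varied costs almost $\beta L$, which is about half the budget $h$. In a witnessed quartet, two disjoint parts of each route vary, so very little budget is left. We deduce that, with at most $n^{0.96}$ exceptions, the four main routes close up to a graph of cyclomatic number three. Such a graph has at most six branches. Five of them cancel in~\eqref{eq:bridge}, and so the value is a single path. Conversely, almost every branch of $\tG$ grows quickly enough to supply witnesses. The proof is in Appendix~\ref{app:main}.

\begin{corollary}[Discovery From Edge Failures]\label{cor:fail}
Let $k=2$ and fix $q\in(0,1)$. In each of $n^{C}$ rounds, let every edge be down independently with probability $q$, and let the participants measure only the cheapest surviving route. If $C$ is a large enough constant, then a.a.s.\ they recover $\tG$ up to edit distance $n^{1-\eta}$ in polynomial time.
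\end{corollary}

\section{Analysis Under Samples}

Every identity tested by the algorithm involves at most twelve routes. This makes it stable under small errors.

\begin{theorem}[Finite Precision]\label{thm:noise}
There is a constant $C_0$ such that Theorem~\ref{thm:main} and Corollary~\ref{cor:fail} remain true when each measured length has an arbitrary error of at most $n^{-C_0}$. Link lengths are then recovered to within $2n^{-C_0}$.
\end{theorem}

Suppose that edge delays are bounded and independent, and that lengths are their variances or their means. By Hoeffding's inequality and a union bound, $n^{2C_0+1}$ samples per route provide this precision.

\section{Converse Results \& Discussion}

\subsection{Number of Routes and Precision}

\begin{theorem}[Lower Bound]\label{thm:lower}
There is $\zeta=\zeta(c)>0$ such that every estimator $\hG$ a.a.s.\ has $\Delta(\hG,\tG)\ge\zeta n$ in each of the following cases.
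\begin{enumerate}
\item[(a)] $k^2K\le n/\log^3n$, even if the vertices and edge lengths of all measured routes are revealed.
\item[(b)] Lengths are rounded to multiples of $\sigma\le1$, where $k^2/\sigma\le n/\log^7n$, and $K$ is arbitrary.
\end{enumerate}
\end{theorem}

Part (a) shows that the exponent in Theorem~\ref{thm:main} is optimal for every $k$. Part (b) shows that for $k\le n^{1/2-\eps}$, the number of bits per length in Theorem~\ref{thm:noise} is optimal up to a constant factor. The proof, in Appendix~\ref{app:lower}, adapts the covering argument of~\cite{AHK} to the minimal representation and to all $c>1$.

\subsection{Identifiability of General Topologies}

Randomness of the graph is not what makes two participants sufficient. An abundance of disjoint paths will do, and it gives exact recovery.

\begin{definition}[Well-Linked Graph]\label{def:linked}
A simple graph of minimum degree at least $10$ is \emph{well linked with hop bound $D$} if the following holds for every set $X$ of at most $20$ vertices. Any list of at most $8$ pairs of distinct vertices of $X$ can be joined by paths of between $2$ and $D$ hops, whose interiors are disjoint from each other and from $X$.
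\end{definition}

\begin{theorem}[Exact Identifiability]\label{thm:general}
Let $G$ be well linked with hop bound $D$, let its edge lengths be linearly independent over $\mathbb Q$, and let $s,t$ be non-adjacent vertices. Let $\Pc$ be any set of simple $s$--$t$ paths containing all those with at most $5D$ hops. Then one rule, the same for all such $G,s,t,\Pc$, recovers from the set of numbers $\{\ell(P):P\in\Pc\}$
\begin{enumerate}
\item[(a)] the graph $G$, up to an isomorphism preserving $\{s,t\}$, and
\item[(b)] the length of every edge not incident to $s$ or $t$.
\end{enumerate}
Every $100$-connected graph on $n$ vertices is well linked with $D=n$. There is an absolute constant $\rho_0>0$ such that every $d$-regular graph whose nontrivial eigenvalues have modulus at most $\rho_0d$ is well linked with $D=O(\log n)$.
\end{theorem}

\noindent\textbf{Remarks:}

\noindent\emph{(i)} For expanders of fixed degree, only $d^{O(\log n)}=n^{O(1)}$ paths are needed. By~\cite{Fri}, this covers almost all $d$-regular graphs for large fixed $d$.

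\noindent\emph{(ii)} The remaining ambiguities are unavoidable. The data do not change if $s$ and $t$ are exchanged, or if a constant is added to the edges at $s$ and subtracted from those at $t$.

\noindent\emph{(iii)} The theorem concerns exact lengths, and we make no claim about the efficiency of the rule.

\medskip
\noindent\textbf{Proof Ideas:} The rational relations among the lengths determine which functions on $\Pc$ are sums of edge weights. We classify those that take only the values $0$ and $1$. The minimal ones record the use of an edge, the avoidance of a vertex, or a visit to a vertex that avoids one of its edges. The graph can be read from which of these events exclude each other. See Appendix~\ref{app:general}.

\section{Conclusion}

With generic and accurately measured lengths, discovery of a sparse random graph needs $n^{1+o(1)}$ routes, and these may all join the same two participants. Several questions remain. We have not found the best exponent $\eta$ of the edit distance, or the best exponent $C_0$ of the precision. The constants in our algorithm are too large for practical use. For general topologies, it would be interesting to know the least connectivity that can replace $100$, and whether exact recovery is possible in polynomial time from $O(\log n)$ bits per length.

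\appendix

\section{Properties of Random Graphs}\label{app:rg}

The following hold a.a.s.~\cite{Bol}. The graph $G$ has at most $cn$ edges and maximum degree at most $\log n$. The giant component has cyclomatic number $\Omega(n)$. Every other component has $O(\log n)$ vertices and at most one cycle. Since $k^3(\log n/n)^2\to0$, no such component contains three participants, and so none contains more than two routes.

We also use a theorem of Ding, Lubetzky and Peres~\cite[Theorem 1]{DLP}. It gives a model whose a.a.s.\ properties hold a.a.s.\ for the giant component. The model starts from a random multigraph of minimum degree three with $\Theta(n)$ edges, the kernel. It replaces the edges by paths whose hop counts are i.i.d.\ geometric, with a parameter depending only on $c$, and then attaches finite trees. All but $O(k)$ links of $\tG$ are kernel edges. Hence for every $\xi>0$ there is $\xi'>0$ such that
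\begin{equation}\label{eq:long}
\text{a.a.s.\ at most $n^{1-\xi'}$ links have more than $\xi\log n$ hops.}
\end{equation}

Below, bounds on expectations are turned into a.a.s.\ bounds by Markov's inequality, at the cost of a factor $n^{o(1)}$.

\begin{lemma}[Counting Subgraphs]\label{lem:count}
Let $x=O(1)$. Consider pairs $(H,T)$, where $H$ is a connected subgraph of $G$ with $\|H\|\le xL$ and cyclomatic number $\nu$, $T$ is a set of $p$ participants in $H$, and at most four leaves of $H$ lie outside $T$. The expected number of such pairs is at most
\[ (\log n)^{O(\nu+p+1)}\,n^{1+x-\nu-\beta p}.\]
\end{lemma}

\begin{proof}
The graph $H$ has $O(\log n)$ edges. Suppressing its vertices of degree two outside $T$ leaves $O(\nu+p+1)$ vertices and edges. So there are $(\log n)^{O(\nu+p+1)}$ isomorphism types of pairs. A type with $j$ edges has at most $k^pn^{j+1-\nu-p}$ placements. By the exponential Markov inequality, a placement is present with cost at most $xL$ with probability at most $(c/n)^je^{\lambda xL}(\Ebb e^{-\lambda\omega})^j=n^{x-j}$.
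\end{proof}

\begin{lemma}[Growth of Balls]\label{lem:growth}
Fix $0<\lambda'<\lambda$. There is $a>0$ such that the following holds in a random graph on $n-1$ vertices with edge probability $(c-o(1))/n$. For any fixed nonempty vertex set $S$ and integer $J\geq 1$, with probability $1-O(e^{-aJ})$, either fewer than $J$ vertices are connected to $S$, or for every $M\in[|S|,n^{0.9}]$ at least $M$ vertices lie within cost $g(J+2)+\log(M/|S|)/\lambda'$ of $S$.
\end{lemma}

\begin{proof}
Divide $[f,g]$ into finitely many intervals. Let those of positive probability have right endpoints $g_i$ and probabilities $\pi_i$, and say that an edge has type $i$ if its cost is in the $i$th one. Since $c\,\Ebb e^{-\lambda'\omega}>1$, we can choose the division and numbers $0<c_i<c\pi_i$ so that $\sum_ic_ie^{-\lambda'g_i}\ge1$.

Process the vertices in order of distance from $S$, exposing the edges of each in turn. While fewer than $n^{0.9}$ vertices have been discovered, the number newly discovered through type $i$ edges at a step dominates a binomial variable of mean $c\pi_i-o(1)$, given the past. By Chernoff's bound, with probability $1-O(e^{-aJ})$ the following holds for all $i$ and all $j\ge J$ in this period: the first $j$ steps discover at least $c_ij$ vertices through type $i$ edges.

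Let $b(t)$ count the vertices within cost $t$ of $S$, and put $t_0=g(J+1)$. If at least $J$ vertices are connected to $S$, then $b(gJ)\ge J$. Therefore
\[ b(t)\ge\sum_ic_i\,b(t-g_i)\qquad\text{whenever }t\ge t_0\text{ and }b(t+g)<n^{0.9}.\]
As $b(t)\ge|S|$ for $t\ge0$, induction gives $b(t)\ge|S|e^{\lambda'(t-t_0)}$ whenever $b(t+g)<n^{0.9}$. The claim follows.
\end{proof}

A \emph{dart} is an edge with a direction. Call the dart $(u,x)$ \emph{served} if, in $G-u$, the vertex $x$ lies within cost $(\beta+\eps/2)L$ both of a source and of a sink.

\begin{lemma}[Most Darts Are Served]\label{lem:served}
For some $\eta_0>0$, a.a.s.\ all but $n^{1-\eta_0}$ darts of $G^\circ$ are served.
\end{lemma}

\begin{proof}
Put $J=\lceil\eps L/(20g)\rceil$. Set aside each vertex $u$ that is within $J$ hops of a participant, or lies in a connected subgraph with at most $J$ edges that contains a cycle. In the second case the subgraph can be taken to be a cycle with a path attached. By Lemma~\ref{lem:count}, at most $n^{1/2+\eps/20+o(1)}$ vertices are set aside.

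Let $(u,x)$ be a dart of $G^\circ$ with $u$ not set aside. The component of $x$ in $G-u$ has at least $J$ vertices. Otherwise it would be a tree without participants, attached to $u$ by one edge, and it would have been deleted. Also, at least $J$ vertices are connected to the sources in $G-u$, because the $J$-hop ball around a source in the giant component avoids $u$. The same is true of the sinks.

Now fix the participants, a hidden vertex $u$, and a vertex $x$, and let $S$ be the set of sources or the set of sinks. Working without the conditioning on the giant component, we bound the probability of the following event: in $G-u$, each of $\{x\}$ and $S$ is connected to at least $J$ vertices, but they are more than $(\beta+\eps/2)L$ apart.

Write $G-u=G_1\cup G_2$ with $G_1,G_2$ independent, where $G_2$ has edge probability $n^{-1-\eps/20}$. If one of the two sets is connected to fewer than $J$ vertices in $G_1$, the same holds in $G-u$ except with probability $Jn^{-\eps/20}$. Otherwise, apply Lemma~\ref{lem:growth} in $G_1$ with $\lambda/\lambda'=1+\eps/10$. Except with probability $O(e^{-aJ})$, we obtain a ball of at least $n^{1/4}$ vertices around $x$, and a ball of at least $n^{3/4+\eps/10}$ vertices around $S$. Since $|S|\ge k/3$, their radii sum to at most
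\[ \eps L/10+(\beta+\eps/10)(1+\eps/10)L+O(1)\le(\beta+\eps/2)L-g .\]
If the balls are disjoint, an edge of $G_2$ joins them except with probability $\exp(-n^{\eps/20})$.

So the event has probability $n^{-\Omega(1)}$. It is independent of the presence of the edge $ux$. Multiplying by $c/n$ and summing over $u$ and $x$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Take $\eps=\min(\eps_0/3,10^{-3})$. Call a source--sink path \emph{short} if its cost is at most $h$. It has $O(\log n)$ hops, so it is a route.

\subsection{Families of Routes}

Consider a family of short routes whose union $H$ is connected. Let $T$ be the set of their endpoints and $\nu$ the cyclomatic number of $H$. The \emph{rank} of the family is
\[ \mu=\nu+|T|-2 .\]
Form $H^+$ by adding a vertex $s^*$ joined to the sources in $T$, a vertex $t^*$ joined to the sinks in $T$, and the edge $s^*t^*$. The binary cycle space of $H^+$ has dimension $\mu+1$. Every source--sink path in $H$ with ends in $T$ closes up to a cycle through $s^*t^*$. This gives the first two facts below. The third follows from the first and Lemma~\ref{lem:count}, because $\beta\le1$.
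\begin{enumerate}
\item[(R1)] There are at most $2^\mu$ source--sink paths in $H$ with ends in $T$.
\item[(R2)] Adding a route that meets $H$ and is not one of these paths increases the rank.
\item[(R3)] For fixed $j$, the expected number of tuples of at most $j$ short routes with connected union, rank $\mu$ and $\|H\|\le xL$ is at most $(\log n)^{O(\mu+1)}n^{1+x-\beta(\mu+2)}$.
\end{enumerate}
In (R3) we may always assume $x\le jh/L$, so sums over $\mu$ have geometrically decreasing tails.

\begin{lemma}\label{lem:basic}
A.a.s.\ the following hold.
\begin{enumerate}
\item[(a)] There are at most $n^{1+2\eps+o(1)}$ short routes, and all of them are measured.
\item[(b)] No edge set of cost more than $(\beta+0.01)L$ is contained in $m$ short routes. Consequently, close routes $R,R'$ satisfy $\|R\setminus R'\|\le(\beta+0.01)L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The count is (R3) with $j=1$. Next put $\kappa=2\beta+2\eps-1>0$ and fix an integer $j>1/\eps$. Consider $j$-tuples of short routes with the same source and the same sink. Their union has $\nu=\mu$, and by (R2) its cost is at most $h\min(j,\nu+1)$. By Lemma~\ref{lem:count} and (R1), the expected number of such tuples is at most $k^2n^{j\kappa+o(1)}$. A pair with more than $n^{\kappa+\eps}$ short routes would contribute $n^{j\kappa+j\eps}$ tuples. As $k^2\le n$, a.a.s.\ there is no such pair. Finally, $n^{\kappa+\eps}=n^{1+3\eps}/k^2\le K$.

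(b) Suppose $m=2^r$ short routes contain such a set. Start with one of them. While the rank is below $r$, (R1) and (R2) let us add another that increases the rank. Each addition costs at most $h-(\beta+0.01)L\le(\beta-0.008)L$. After at most $r$ additions, the rank is at least $r$ and the cost is at most $h+r(\beta-0.008)L$. By (R3), the expected number of such families is at most $n^{1+2\eps-0.008r+o(1)}=o(1)$.

If $R-R'$ is the difference of $m$ ordered pairs, then their first members are $m$ distinct routes containing $R\setminus R'$. This gives the last assertion.
\end{proof}

\subsection{Few Values Are Spurious}

Call a vector \emph{genuine} if it is a path of $\tG$ between two distinct nodes, and \emph{spurious} otherwise.

\begin{lemma}[Soundness]\label{lem:sound}
A.a.s.\ at most $n^{0.96}$ spurious vectors are values of witnessed quartets.
\end{lemma}

\begin{proof}
Call a tuple of at most five short routes \emph{thin} if its union is connected and costs at most $(\beta(\mu+2)-0.05)L$, where $\mu$ is its rank. By (R3), a.a.s.\ there are at most $n^{0.95+o(1)}$ thin tuples. The value of a quartet is determined by its four \emph{main} routes $R_{pq}$, $p,q\in\{1,2\}$. So it suffices to show that the value is genuine unless the main routes belong to a thin tuple.

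Define
\[ X_p=R_{pj}\setminus R_{p+2,j},\qquad Y_q=R_{iq}\setminus R_{i,q+2}.\]
By Definition~\ref{def:quartet}(iii), these sets do not depend on $j$ and $i$. Thus $X_p$ lies on every route of row $p$, and $Y_q$ lies on every route of column $q$. The route $R_{p,q+2}$ contains $X_p$ and is edge-disjoint from $Y_q$, so $X_p\cap Y_q=\emptyset$.

\emph{Step 1: the sets $X_p$ and $Y_q$ are expensive.} Suppose $\|X_p\|<(\beta-0.1)L$. The two routes $R_{p+2,1},R_{p1}$ have rank at least one and cost at most $h+(\beta-0.1)L$ together. Add the other three main routes, in an order such that each is close to an earlier one. By Lemma~\ref{lem:basic}(b) and (R2), an addition either costs nothing, or costs at most $(\beta+0.01)L$ and increases the rank. The final cost is at most
\[ \bigl(\beta(\mu+2)+2\eps-0.1+0.03\bigr)L,\]
so the tuple is thin. The same argument applies to $Y_q$.

We may therefore assume that all four sets cost at least $(\beta-0.1)L$. Then $Z_{pq}=R_{pq}\setminus(X_p\cup Y_q)$ satisfies $\|Z_{pq}\|\le0.202L$.

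\emph{Step 2: the main routes have rank two.} Let $H$ be their union and $\mu\ge1$ their rank. We have
\[ H=R_{11}\cup R_{22}\cup Z_{12}\cup Z_{21}.\]
If $\mu\ge3$, then $\|H\|\le(4\beta+0.408)L$, which is thin because $\beta\ge1/2$. If $\mu=1$, there are only two distinct main routes by (R1), so $R_{11}=R_{22}$. Then $\|H\|\le(2\beta+0.406)L$, which is again thin. So we may assume $\mu=2$.

\emph{Step 3: each row and column has an edge of its own.} Suppose $X_1\subseteq R_{21}\cup R_{22}$. Then $H=R_{21}\cup R_{22}\cup Z_{11}\cup Z_{12}$. Since $R_{21}$ and $R_{22}$ are close, $\|H\|\le(3\beta+0.416)L$, which is thin. So we may assume that some edge lies on $R_{11}$ and $R_{12}$ but on neither of the other main routes. By symmetry, the same holds for the second row and for both columns. In particular, the four main routes are distinct.

\emph{Step 4: the value is a path.} The cycle space of $H^+$ has dimension three. The four cycles given by the main routes are therefore all of its elements that contain $s^*t^*$, and their sum modulo two is zero. Call the set of those cycles containing an edge its \emph{pattern}. Every edge of $H^+$ has a pattern of size two or four.

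The graph $H^+$ has minimum degree at least two and cyclomatic number three. After suppressing its vertices of degree two, the numbers $v'$ of vertices and $e'$ of edges satisfy $e'=v'+2$ and $2e'\ge3v'$, so $e'\le6$. Thus $H^+$ consists of at most six branches, and the pattern is constant along each.

Five patterns are known to occur: the two rows, the two columns, and the full set, which is the pattern of $s^*t^*$. On these, $w=R_{12}+R_{21}-R_{11}-R_{22}$ vanishes. On the two diagonal patterns, $w=\pm2$. Hence, if $w\ne0$, then $w=\pm2Q$ for a single branch $Q$.

By Definition~\ref{def:quartet}(i), no edge at $s^*$ or $t^*$ has a diagonal pattern. So $Q$ is a subpath of a main route. Each end of $Q$ has degree at least three in $H^+$, so it is a participant or has degree at least three in $H$. Since $H$ contains four routes, it lies in the giant component, and as a union of routes it lies in $G^\circ$. Both ends of $Q$ are therefore nodes, and $Q$ is genuine.
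\end{proof}

\subsection{Most Short Paths Are Found}

A walk is non-backtracking if it never reverses the edge it has just used. Call a node $u$ \emph{good} if:
\begin{enumerate}
\item[(G1)] every node within $r$ links of $u$ is hidden, all links at it cost at most $\eps L/1000$, and all darts of $G^\circ$ leaving it are served;
\item[(G2)] every non-backtracking source--sink walk through $u$ of cost at most $h$ is a path.
\end{enumerate}
A walk violating (G2) traces a subgraph with a cycle, whose leaves are among its two endpoints. By Lemma~\ref{lem:count} with $p=2$ and $\nu\ge1$, such walks cover at most $n^{2\eps+o(1)}$ vertices. For (G1), use~\eqref{eq:long}, Lemma~\ref{lem:served} and the degree bound. We conclude that for some $\eta_1>0$, a.a.s.\ all but $n^{1-\eta_1}$ nodes are good. Note that $\eta_1$ does not depend on $\theta$.

\begin{lemma}[Completeness]\label{lem:complete}
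Suppose Lemma~\ref{lem:basic}(a) holds and $n$ is large. Every path $Q$ of $\tG$ between two distinct good nodes, with $\|Q\|\le\eps L/4$, is the value of a witnessed quartet.
\end{lemma}

\begin{proof}
Let $u_1,u_2$ be the ends of $Q$. At each $u_p$, choose two outgoing darts of $G^\circ$ other than the one along $Q$. Starting with the first, follow links without backtracking. At each of the first $r$ nodes reached, there are at least two darts by which to continue. After the $r$th choice, use the fact that the chosen dart is served to go on to a source. This gives $m=2^r$ distinct non-backtracking walks from $u_p$ to sources, each of cost at most
\[ r\eps L/1000+g+(\beta+\eps/2)L\le(\beta+3\eps/4)L .\]
The second dart likewise gives $m$ walks from $u_p$ to sinks.

Join any source walk at $u_p$ to any sink walk at $u_q$, through $Q$ if $p\ne q$. The result is non-backtracking and costs at most $(2\beta+7\eps/4)L\le h-2$. By (G2) it is a path, and so it is a retained route.

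Assign two source walks at $u_p$ to rows $p$ and $p+2$, and two sink walks at $u_q$ to columns $q$ and $q+2$. Conditions (i) and (iii) of Definition~\ref{def:quartet} are immediate. Two entries of a column are distinct, because either they use different source walks at one node, or exactly one of them contains $Q$. Their difference is unchanged when their sink walk is replaced by any of the $m$ sink walks at the same node. So they are close, and the same argument applies to rows. By~\eqref{eq:bridge}, the value is $Q$.
\end{proof}

\subsection{Assembling the Graph}

Set $\theta=\min(\eps,\eta_1)/4$. An edge set of length at most $\Lambda+1$ costs at most $\theta L\le\eps L/4$. Call a member of $\Ec$ \emph{composite} if it is genuine and has at least two links.

A composite member passes through a node that is not good. Otherwise we could split it at an inner node, and both pieces would be in $\Bc$ by Lemma~\ref{lem:complete}. Let $N(v)$ count the paths of cost at most $\theta L$ through $v$. The union of two of them is connected and has at most four leaves. A graph of cyclomatic number $\nu$ has at most $2^\nu$ paths with given ends. So Lemma~\ref{lem:count} gives $\sum_vN(v)^2\le n^{1+2\theta+o(1)}$. By Cauchy--Schwarz, the number of composite members is at most
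\[ \bigl(n^{1-\eta_1}\cdot n^{1+2\theta+o(1)}\bigr)^{1/2}\le n^{1-\eta_1/4+o(1)} .\]

Call a node \emph{clean} if it is good and touches the support of no spurious member of $\Bc$ and no composite member of $\Ec$. These supports have $O(\log n)$ edges each. So by Lemma~\ref{lem:sound}, all but $n^{1-\Omega(1)}$ nodes are clean.

\medskip
\noindent\emph{Claim.} If a link $e$ with clean ends is a term of a relation $b+b'=b''$ in $\Bc$, then all three terms are genuine.
\medskip

Indeed, a second term is nonzero on the first edge of $e$. It touches a clean node, so it is genuine and contains $e$. If it equals $e$, the third term is $2e$, which is spurious and touches a clean node; this is impossible. So the second term has an edge outside $e$ at an end of $e$. The third term is nonzero on that edge, and is therefore genuine as well. This proves the claim.

Call a link $uv$ \emph{perfect} if:
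\begin{itemize}
\item $u$, $v$ and their neighbors in $\tG$ are clean;
\item all links at $u$ or $v$ have length at most $\Lambda/3$;
\item neither $u$ nor $v$ lies on a cycle of at most three links.
\end{itemize}
All but $n^{1-\Omega(1)}$ links are perfect. For the first two conditions, use the degree bound and~\eqref{eq:long}. For the third, such a cycle either contains a link longer than $\Lambda/3$ or costs at most $\theta L$, and Lemma~\ref{lem:count} allows only $n^{\theta+o(1)}$ cycles of the latter kind.

Let $uv$ be perfect, and let $e$ be any link at $u$ or $v$. By Lemma~\ref{lem:complete}, $e\in\Bc$. A link is not a sum of two genuine vectors, so the claim gives $e\in\Ec$. Two links at $u$, or two links at $v$, form a path that is in $\Bc$ by Lemma~\ref{lem:complete}, so they are adjacent. Conversely, suppose $e$ is adjacent to $b\in\Ec$. By the claim, $b$ and $e+b$ are paths, so $b$ contains an end of $e$. That end is clean, so $b$ is a single link.

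It follows that the neighbors of $uv$ in $\Ec$ are exactly the other links at $u$ and the other links at $v$. They form two cliques, with no adjacency between them because there is no short cycle. So Step 5 outputs an edge with the length of $uv$, whose ends are named by the set of links at $u$ and the set of links at $v$.

Naming each node by its set of links thus embeds the graph of perfect links in $\hG$. Every other edge of $\hG$ comes from a member of $\Ec$ that is an imperfect link, is composite, or is spurious. Hence $\Delta(\hG,\tG)\le n^{1-\Omega(1)}$.

\subsection{Running Time}

Sorting all differences of retained routes finds the close pairs in $n^{2+4\eps+o(1)}$ operations. Consider $j$-tuples in which each route after the first is close to an earlier one. By Lemma~\ref{lem:basic}(b) and (R2), such a tuple costs at most $h+\min(\mu,j-1)(\beta+0.01)L$. By (R3), there are at most $n^{1+2\eps+0.01(j-1)+o(1)}$ of them.

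Taking $j=16$, we can list all witnessed quartets, one entry at a time, in $O(n^{1.16})$ operations. Taking $j=4$ gives $|\Bc|\le n^{1.04}$. So Steps 3--5 take $n^{2.08+o(1)}$ operations. \qed

\subsection{Proof of Corollary~\ref{cor:fail}}

Fix a sequence of $O(\log n)$ vertices, and condition on its being a short route. The number of other edges touching it is dominated by a binomial variable of mean $O(\log n)$. For a large constant $C_2$, this number exceeds $C_2\log n$ with probability at most $n^{-2}$. The expected number of short routes is $o(n^2)$, so a.a.s.\ no short route is touched by more than $C_2\log n$ other edges.

In any one round, a given short route then survives while all these other edges fail with probability at least $n^{-C_3}$, for a constant $C_3$. In that case it is the only surviving route. After $n^{C_3+1}$ rounds, a.a.s.\ every short route has been measured. Remove repeated lengths and run the algorithm. \qed

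\section{Proof of Theorem~\ref{thm:noise}}

For a constant $C_1$, a.a.s.\ $G$ has at most $n^{C_1}$ paths of at most $h/f$ hops. These include all short routes. Condition on such a graph $G$. Let $v\ne0$ be a signed sum of at most twelve of these paths. Some coordinate of $v$ is a nonzero integer, and the lengths are independent with bounded density, so $\mathbb P(|\ell(v)|\le t)=O(t)$. By a union bound, a.a.s.\ every such $v$ has $|\ell(v)|>n^{-12C_1-1}$.

Put $C_0=12C_1+2$. Declare a signed sum of at most twelve measured lengths to be zero if its modulus is at most $12n^{-C_0}$. Every equality test and sign test of the algorithm has this form, so all of them are answered correctly.

The errors can also affect the cutoffs in Steps 1 and 2. For Step 1, the proof uses only that retained routes are short, and that all source--sink routes of cost at most $h-2$ are retained. For Step 2, it uses only that values of length at most $\Lambda-f/2$ are kept, and that values of length more than $\Lambda+f/2$ are not. These properties still hold. \qed

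\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Condition on the participants, the lengths of all vertex pairs, and any randomness of the estimator. The law of $G$ is unchanged. We first check that the data take at most $e^{O(n)}$ values.

In case (a), the data are determined by the vertex lists of the measured routes, which have $O(n/\log n)$ entries in total. In case (b), the data of one pair form a histogram over $O(\sigma^{-1}\log^4n)$ combinations of hop count and rounded length. Each count is at most $n^{\log^2n}$. So there are $\exp(O(k^2\sigma^{-1}\log^7n))=e^{O(n)}$ possibilities.

Call the number of edges minus the number of vertices the \emph{excess} of a graph. Deleting leaves and suppressing vertices preserve the excess. So we can choose $\zeta>0$ such that a.a.s.\ $\tG$ has excess at least $4\zeta n$. Also, $G$ a.a.s.\ has at most $cn$ edges.

Suppose these events hold and $\Delta(\hG,\tG)<\zeta n$. Then $\hG$ has $O(n)$ edges. Hence $\tG$ is isomorphic to a member of a fixed list of $e^{O(n)}n^{2\zeta n}$ multigraphs of excess at least $4\zeta n$, and $G$ contains a subdivision of that member. Each member has at most $2^{cn}$ subdivisions with at most $cn$ edges. A subdivision with $j\le cn$ edges appears in $G$ with probability at most
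\[ n^{j-4\zeta n}(c/n)^j\le c^{cn}n^{-4\zeta n}.\]
A union bound gives a total probability of $e^{O(n)}n^{-2\zeta n}=o(1)$. \qed

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

In this appendix, a route is a member of $\Pc$. A vertex is hidden if it is not $s$ or $t$, and an edge is hidden if both its ends are. The paths supplied by Definition~\ref{def:linked} are called \emph{connectors}. We always put $s$, $t$ and all vertices named in a construction into $X$. Every path constructed below has at most $\max(4D+2,3D+4)\le5D$ hops, so it is a route.

For a route $P$, let $x_e(P)$ indicate that $P$ uses the edge $e$. For hidden $v$, let $y_v=\frac12\sum_{e\ni v}x_e$, which indicates that $P$ visits $v$. Let $W\subseteq\mathbb R^{\Pc}$ be the span of the functions $x_e$. Note that
\begin{equation}\label{eq:one}
\sum_{e\ni s}x_e=1=\sum_{e\ni t}x_e .
\end{equation}
By rational independence, distinct routes have distinct lengths, and the rational relations among the lengths are exactly those among the routes. The space $W$ is the orthogonal complement of these relations, so it is determined by the data. So is the set $\Phi$ of nonconstant members of $W$ with values in $\{0,1\}$.

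\begin{lemma}[Two-Valued Functions]\label{lem:class}
Every $\phi\in\Phi$ has one of the following forms:
\begin{enumerate}
\item[(a)] the sum of $x_e$ over a nonempty set of edges at $s$, or over a nonempty set of edges at $t$;
\item[(b)] $\psi$ or $1-\psi$, where $\psi\in\{x_e,\ y_v,\ y_v-x_e\}$ for a hidden vertex $v$ and an edge $e\ni v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\phi=\sum_ew_ex_e$, and let $F$ be the set of hidden edges with $w_e\ne0$.

Suppose $F$ contains disjoint edges $uv$ and $u'v'$. Choose a further hidden vertex $z$. Use eight connectors to join $s$ and $z$ to each of $u,v$, and to join $z$ and $t$ to each of $u',v'$. The first four connectors and the edge $uv$ give four paths from $s$ to $z$. By~\eqref{eq:bridge}, their weights are not all equal, since $w_{uv}\ne0$. The same holds for the four paths from $z$ to $t$. All sixteen concatenations are routes, so $\phi$ takes at least three values, a contradiction. Hence $F$ is empty, a triangle, or a star.

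\emph{$F$ is empty.} Every first edge $sa$ and last edge $bt$ occur together on a route, so $w_{sa}+w_{bt}\in\{0,1\}$ for all of them. One of the two summands must then be constant. By~\eqref{eq:one}, $\phi$ has form (a).

\emph{$F$ is a triangle}, with weights $w_1,w_2,w_3$. Fix edges $sa$ and $bt$ with $a\ne b$ outside the triangle. Connectors between hidden vertices have weight zero. So routes with these first and last edges realize the values $w_{sa}+w_{bt}$ plus each of $0$, $w_i$ and $w_i+w_j$ for $i\ne j$. These are at least three different values, a contradiction.

\emph{$F$ is a nonempty star}, with center $v$. Since $v$ has at least three hidden neighbors, two of them, $z$ and $z'$, satisfy $\tau=w_{vz}+w_{vz'}\ne0$. Take any edges $sa$ and $bt$ with $a,b,v$ distinct. There is a route with these first and last edges that avoids $v$. There is another of the form $s,a,\dots,z,v,z',\dots,b,t$. Here we exchange $z$ and $z'$ if $a=z'$ or $b=z$, and we omit a connector whose ends coincide.

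The values of these two routes are $w_{sa}+w_{bt}$ and $w_{sa}+w_{bt}+\tau$. So $\tau=\pm1$ and $w_{sa}+w_{bt}=(1-\tau)/2$ for all such $a,b$. Thus $w_{sa}$ is constant over $a\ne v$, and $w_{bt}$ is constant over $b\ne v$. Replacing $\phi$ by $1-\phi$ if necessary and using~\eqref{eq:one}, we may take both constants to be zero.

Now $w$ is supported on the edges at $v$. Any two of these lie on a common route, so $w_e+w_{e'}\in\{0,1\}$ for all distinct $e,e'\ni v$. Considering three edges at a time shows that the numbers $2w_e$ lie in $\{-1,0,1,2\}$ and have equal parity. If they are even, exactly one $w_e$ equals $1$, and $\phi=x_e$. If they are odd, at most one $w_e$ equals $-1/2$ and the rest equal $1/2$, so $\phi$ is $y_v$ or $y_v-x_e$.
\end{proof}

\subsection{Reading Off the Graph}

Call the following functions \emph{atoms}: $x_e$ for every edge $e$, and $1-y_v$ and $y_v-x_e$ for hidden $v$ and $e\ni v$. Two atoms \emph{conflict} if no route makes both equal to one. Each of the lists
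\[ \{x_e:e\ni s\},\qquad\{x_e:e\ni t\},\qquad\{x_e,\ y_v-x_e,\ 1-y_v\}\quad(v\text{ hidden},\ e\ni v)\]
sums to one, so its members conflict pairwise.

There are no other conflicts. To see this, take two atoms that are not in a common list, and make a requirement for each:
\begin{itemize}
\item for $x_e$, prescribe the edge $e$;
\item for $1-y_v$, forbid the vertex $v$;
\item for $y_v-x_e$, prescribe two edges at $v$ other than $e$. Reuse any edges at $v$ prescribed for the other atom, and otherwise take edges to hidden neighbors not yet named. If both atoms are of this kind at the same $v$, use one pair of edges that suits both.
\end{itemize}
The prescribed edges form at most two disjoint paths. They avoid the forbidden vertices, and at most one of them is at $s$ and at most one at $t$. Connectors complete them to a route. The same construction shows that no atom is identically zero, so every atom is in $\Phi$.

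By Lemma~\ref{lem:class}, every member of $\Phi$ is pointwise at least some atom. If atoms satisfy $\psi\le\psi'$, then $\psi$ conflicts with the other two members of a triple containing $\psi'$. By the list of conflicts, this forces $\psi=\psi'$. So the atoms are distinct, and they are exactly the minimal members of $\Phi$. The data therefore determine the atoms and their conflict graph.

The conflict graph has exactly two maximal cliques of size at least four. They give the edges at the two participants. Among the remaining atoms, $y_v-x_e$ has degree $2$, a hidden edge $x_e$ has degree $4$, and $1-y_v$ has degree $2\deg(v)>4$. This identifies the hidden edges and the hidden vertices. An edge $e$ contains $v$ if and only if $x_e$ conflicts with $1-y_v$. This proves (a).

The observed lengths form the function $\sum_e\ell_ex_e$, and the functions $x_e$ are now known. For a hidden edge $e$, join both its ends to both $s$ and $t$ by connectors. Then~\eqref{eq:bridge} shows that the coefficient of $x_e$ is uniquely determined. This proves (b).

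\subsection{Well-Linked Graphs}

Let $G$ be $100$-connected. For each of the at most $16$ path ends, choose a neighbor outside $X$, all distinct. The graph $G-X$ is $80$-connected. Thomas and Wollan~\cite{TW} proved that in a $10j$-connected graph, any $j$ disjoint pairs of vertices can be joined by vertex-disjoint paths. With $j=8$, this gives the connectors.

For expanders we route by random walks, an idea used in~\cite{BFU}. Let $\Pi$ be the transition matrix of the simple random walk, so that $|\Pi^j(a,b)-1/n|\le\rho_0^j$. Put $D=2\lceil\log(2n)/\log(1/\rho_0)\rceil$. For $j\ge D/2$, all entries of $\Pi^j$ lie in $[1/(2n),3/(2n)]$.

For each pair, independently take a $D$-step walk conditioned to join its two vertices. Its position $j\le D/2$ steps from an end $a$ equals $z$ with probability at most $3\Pi^j(a,z)$. For $j\ge1$, this position lies in $X$ with probability at most $60(\rho_0^j+1/n)$. Two positions on different walks, $j$ and $j'$ steps from ends $a$ and $a'$, coincide with probability at most
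\[ 9\Pi^{j+j'}(a,a')\le9(\rho_0^{j+j'}+1/n).\]
Summing, the interiors avoid $X$ and each other except with probability $O(\rho_0+D^2/n)$.

Every graph with an edge has an eigenvalue at most $-1$, so $n>d\ge1/\rho_0$. For small $\rho_0$, the minimum degree is therefore at least $10$, and the failure probability is less than one. Erasing loops from the interiors of successful walks gives the connectors. \qed

\end{document}
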